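# Robust Sequential Search with Dependent Offers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study search with free recall and discounting, when a rule must secure a fraction of the optimal payoff after every history and under every prior. Schlag and Zapechelnyuk showed that this fraction is $1/4$ when one offer is chosen from an unbounded i.i.d. stream. We let offers come from an unknown hidden Markov process with at most $k$ states, in which offers and transitions may be correlated. The payoff is any monotone subadditive function of the offers received. If single offers can be worthless or arbitrarily valuable, the best fraction is exactly $k^k/(k+1)^{k+1}$, whatever the payoff function and the discount factor. Under the same conditions, every rule is matched for all $k$ at once by a rule that stops with a constant probability. We also allow arbitrary dependence when one offer is chosen from a bounded range. If the outside option is at least $1/5$ of the upper bound, we find the highest fraction that is attainable at every discount factor.

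## 1 Introduction

Consider a firm that interviews applicants one at a time and must decide when to close the search. A run of weak applicants may mean that the market is poor. It may also mean that the market has not yet turned. The firm's partners may disagree about which is the case, and about how likely a turn is. Can the firm search in a way that every partner finds tolerable, at every moment?

Schlag and Zapechelnyuk (2016, 2021), henceforth SZ, made this question precise. They compare the payoff of a rule with the Bayesian optimal payoff, for each prior and after each history, and judge the rule by the lowest ratio. They show that a ratio of $1/4$ can be guaranteed, and that no more is possible when offers are unbounded.

The Bayesians who evaluate the rule in SZ may disagree about the distribution of offers, but they all believe that it never changes. A Bayesian who believes in booms and slumps, as in Lippman and McCall (1976), is not admitted. The restriction matters because the analysis rests on reservation values and on worst cases that are lotteries over two prizes. These tools are also lost when the firm wants to hire a team rather than one worker.

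In this paper we remove both restrictions. Offers are generated by a hidden Markov process with at most $k$ states. In each round the current state determines the joint distribution of the next offer and the next state. Nothing else is known about the process. The payoff may be any monotone subadditive function of the offers received.

Our main result describes everything that a rule can guarantee when single offers can be worthless or arbitrarily valuable. One rule can guarantee the ratio $r_k$ against $k$-state environments for each $k=1,2,\dots$ if and only if there is a number $s\in[0,1]$ such that

$$r_k\le s(1-s)^k\quad\text{for all }k.$$

The bound is attained by stopping with a constant probability. So the best ratio for a given $k$ is $k^k/(k+1)^{k+1}$. It depends neither on the discount factor nor on the payoff function. The ratio $1/4$ of SZ is the case of one state and one chosen offer.

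The result also exposes a cost of dynamic consistency that cannot be seen in the i.i.d. model. A searcher who knows $k$ obtains about $1/(ek)$, yet the guarantee of any single rule falls exponentially in $k$. No inference about the number of states can prevent this. In contrast, a searcher who is evaluated only at the outset can guarantee $1/((k+1)(k+2))$ for all $k$ simultaneously.

Finally, we return to the original problem of choosing one offer from $[0,1]$ and admit every prior over sequences of offers. For outside options of at least $1/5$ we give an explicit rule and show that its ratio is the best possible in the limit of a patient searcher. At an outside option of $1/3$, giving up independence altogether lowers the ratio from $0.75$ to about $0.65$. For smaller outside options we determine the ratio only up to a factor that depends on the discount factor.

The closest work is SZ. From it we take the criterion, the constant stopping rule, the use of rare and very large offers, and the observation that a small perturbation makes any history possible. Brown and Uru (2025) show that a preset number of draws from an unknown distribution guarantees $1/e$ at the outset. Auster and Che (2026) allow arbitrary correlation among finitely many boxes, with additive costs and ex post regret as the criterion. El-Yaniv, Fiat, Karp and Turpin (2001) obtain logarithmic competitive ratios for arbitrary bounded price sequences, without recall or discounting. Rubinstein and Singla (2017) study subadditive payoffs with known independent distributions and no recall.

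Our main tool compares the values of a search problem at two discount factors. For additive rewards, comparisons of this kind follow from tree formulas for Markov chains (see Solan 2003). The determinant ratio in our bound also appears in Marchal's (2000) analysis of Wilson's algorithm, and one step of our proof is the path-product inequality for inverse M-matrices (Johnson and Smith 1999). What we add is that the same ratio controls every monotone subadditive payoff. All proofs are self-contained.

## 2 Model

### 2.1 Preliminaries

An individual starts with an outside option $x_0$ and receives offers $x_1,x_2,\dots$, all from a measurable set $X$. As in SZ (2021), the stream of offers is infinite. A *history* is $h_t=(x_0,\dots,x_t)$. Stopping in round $t\ge0$ yields $\delta^t y_t$, where $\delta\in(0,1)$ and

$$y_t=f(h_t)$$

is the *search value*. Never stopping yields zero. We assume $a=f(x_0)>0$.

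The payoff function $f$ is measurable, nonnegative and defined on all finite sequences, with $f(\emptyset)=0$. Throughout the paper it is *monotone and subadditive*: for any two sequences $h$ and $h'$ with concatenation $h\oplus h'$,

$$\max\{f(h),f(h')\}\le f(h\oplus h')\le f(h)+f(h').\tag{1}$$

Examples are the best offer, the sum of the $m$ best offers, the value of the best assignment of applicants to vacancies, and any monotone submodular value of a team.

We call the problem *unbounded* if $X$ contains a worthless offer $0$, with $f(0)=0$, and $\sup_{x\in X}f(x)=\infty$. The *baseline problem* is that of SZ (2016): $X=[0,1]$, $f$ is the maximum, and $a<1$.

A *search rule* $p$ assigns a stopping probability $p(h_t)$ to each history.

### 2.2 Environments

An *environment* is a probability distribution over sequences of offers. It has *$k$ states* if it is generated as follows. An initial state is drawn from $\{1,\dots,k\}$. When the state is $i$, the next offer and the next state are drawn from a joint distribution $F_i$, under which $f(x)$ has a finite mean. The individual sees only the offers. We write $P$ for the transition matrix of the states, and $\mathcal E_k$ for the class of environments with at most $k$ states.

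Thus $\mathcal E_1$ is the i.i.d. class. The class $\mathcal E_k$ contains all Markov chains on $k$ offers. It also contains all *regime-switching* environments with $k$ regimes, where the state moves first and the offer is then drawn from a distribution attached to the new state. States may be transient or arbitrarily persistent.

### 2.3 Performance criterion

Let $U^p(E,h)$ be the expected payoff of rule $p$ in environment $E$ once history $h$ has been reached, discounted to that round. Let $V(E,h)=\sup_pU^p(E,h)$ be the payoff of an expert who knows $E$. The *guaranteed ratio* of $p$ against $k$ states is

$$R_k^p=\inf_{E\in\mathcal E_k}\ \inf_h\ \frac{U^p(E,h)}{V(E,h)},$$

where $h$ ranges over the histories that have positive probability under $E$. As in SZ, admitting priors over environments does not change this number, because $U^p$ is linear in the posterior and $V$ is convex.

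Our lower bounds hold in a stronger form. They apply after every history, whatever the belief about the current state. They also hold against a *prophet* who sees all future offers and earns

$$\bar V(E,h_t)=\mathrm E\Big[\sup_{n\ge0}\delta^ny_{t+n}\,\Big|\,h_t\Big]\ge V(E,h_t).$$

## 3 Randomization and Learning

We establish two facts. Stopping at random, without looking at the offers, gives a guarantee against all finite-state environments. In unbounded problems, looking at the offers cannot improve it.

### 3.1 Randomization

For $s\in[0,1]$, the *constant rule* $p_s$ stops after every history with probability

$$p_s=\frac{s(1-\delta)}{1-s\delta}.$$

Let $\beta_s=\delta(1-p_s)$. For $0<s<1$, direct calculation gives

$$\beta_s=\frac{\delta(1-s)}{1-s\delta},\qquad p_s=s(1-\beta_s),\qquad \frac{1/\delta-1}{1/\beta_s-1}=1-s.\tag{2}$$

The parameter $s$ is the expected discount factor at the time of stopping.

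Fix an environment with $k$ states and let $\chi(z)=\det(zI-P)$. For a state $i$, a finite sequence $h$ and $\gamma\in(0,1)$, define

$$G_\gamma(i,h)=\sum_{n\ge0}(1-\gamma)\gamma^n\,\mathrm E_i\big[f(h\oplus(x_1,\dots,x_n))\big],$$

where the offers are generated from state $i$. This is the expected value of everything collected before a random deadline that is survived with probability $\gamma$ in each round. It is finite by (1).

The prophet earns at most $G_\delta$, and the constant rule earns exactly $sG_{\beta_s}$. So we need to know how much is lost when the deadline comes sooner.

**Lemma 1.** *For every environment with $k$ states, all $0<\beta<\gamma<1$, and all $i$ and $h$,*

$$G_\gamma(i,h)\le\frac{\chi(1/\beta)}{\chi(1/\gamma)}\,G_\beta(i,h),\qquad\text{and}\qquad\frac{\chi(1/\beta)}{\chi(1/\gamma)}\le\left(\frac{1/\beta-1}{1/\gamma-1}\right)^k .$$

The proof cuts a long search into short ones. By subadditivity, the long search is worth no more than the pieces together. A later piece may start in a much better state than the first piece. But the first piece also has some chance of reaching that state, and the determinant accounts for these chances across all states.

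**Proposition 1.** *For every $s\in(0,1)$, every $E\in\mathcal E_k$ and every history $h$,*

$$\frac{U^{p_s}(E,h)}{\bar V(E,h)}\ \ge\ s\,\frac{\chi(1/\delta)}{\chi(1/\beta_s)}\ \ge\ s(1-s)^k .$$

The middle expression shows that only slow movements of the state are costly. Suppose that $P$ has eigenvalues $1,\lambda_2,\dots,\lambda_k$ and that the eigenvalue $1$ is simple. For $s=1/2$ we have $1/\beta_s-1/\delta=(1-\delta)/\delta$. Since $|1/\delta-\lambda_j|\ge|1-\lambda_j|$, the middle expression is at least

$$\frac14\exp\Big(-\frac{1-\delta}{\delta}\sum_{j=2}^k\frac1{|1-\lambda_j|}\Big).$$

So the guarantee is close to $1/4$ when the state mixes quickly relative to the individual's patience.

### 3.2 Learning

When offers are dependent, it is natural to look for trends, to wait after a record offer, or to estimate the number of states. None of this raises the guarantee.

**Proposition 2.** *Let the problem be unbounded. For every search rule $p$ there exists $s\in[0,1]$ such that*

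$$R_k^p\le s(1-s)^k\quad\text{for all }k\ge1 .$$

For intuition, imagine a ladder of offers, each far more valuable than all earlier ones together. The individual climbs it at random times and does not know where it ends. From any step, an environment with $k$ states can place the top exactly $k$ steps ahead. To do well there, she must pass $k$ steps and stop at the next one. If she stops at each step with probability $s$, this happens with probability $s(1-s)^k$. She could favor some steps over others. But she is evaluated afresh at every step, and an averaging argument shows that uneven treatment does not help. The Appendix gives the details.

## 4 Optimal Performance

### 4.1 Finite-state environments

Propositions 1 and 2 lead to our main result.

**Theorem 1.** *Let $f$ be monotone and subadditive, let the problem be unbounded, and let $\delta\in(0,1)$.*

*(a) There is a rule $p$ with $R_k^p\ge r_k$ for all $k\ge1$ if and only if, for some $s\in[0,1]$, $r_k\le s(1-s)^k$ for all $k\ge1$. The constant rule $p_s$ has $R_k^{p_s}=s(1-s)^k$.*

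*(b) For every $k\ge1$,*

$$\max_pR_k^p=R_k^*:=\frac{k^k}{(k+1)^{k+1}},$$

*and the maximum is attained by stopping in each round with probability $\dfrac{1-\delta}{k+1-\delta}$.*

*In the baseline problem, which is bounded, $\sup_pR_k^p$ is at least $R_k^*$ and converges to $R_k^*$ as $a\to0$.*

The table compares the best ratio with that of $p_{1/2}$, the rule that SZ derive for i.i.d. offers.

| Number of states $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Best ratio $R_k^*$ | 0.250 | 0.148 | 0.105 | 0.067 | 0.035 |
| Ratio of $p_{1/2}$ | 0.250 | 0.125 | 0.063 | 0.016 | 0.0005 |

The exact constant uses the possibility that an offer is correlated with the change of state. Excluding this is worth at most one state. When one offer is chosen from $[0,\infty)$, the best ratio against regime-switching environments with $k\ge2$ regimes lies between $R_k^*$ and $R_{k-1}^*$. We prove this after the proof of Theorem 1.

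### 4.2 The value of commitment

In Theorem 1(a) we necessarily have $s\ge r_1$. Hence, in an unbounded problem, every rule satisfies

$$R_k^p\le(1-R_1^p)^k .$$

A rule with any positive guarantee against i.i.d. offers has an exponentially small guarantee against $k$ states. This is caused by the requirement to perform well after every history. To see this, let $R^p_{k,0}$ be defined as $R_k^p$, but with only the initial history considered.

**Proposition 3.** *(a) There is a rule $p$ with $R_{k,0}^p\ge\frac1{(k+1)(k+2)}$ for all $k$.*

*(b) In an unbounded problem, $k\cdot\sup_pR^p_{k,0}\to1$ as $k\to\infty$.*

Since $kR_k^*\to1/e$, commitment is asymptotically worth a factor of $e$ when $k$ is known. When one rule must serve for all $k$, it makes the difference between polynomial and exponential decay. The rule in part (a) stops ever more rarely as time passes, and so it eventually fails in the eyes of someone who expects no further offers.

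### 4.3 Arbitrary dependence

As $R_k^*\to0$, nothing can be guaranteed if both the offers and their dependence are unrestricted. We now keep the bounds of the baseline problem and drop every assumption on dependence. Let $R^*_{\rm all}(a,\delta)$ be the supremum of the ratios that a rule can guarantee after every history against all environments.

Define $\rho(a)$ as the unique $r\in(a,1)$ that solves

$$ra+r(1-r)\left(\frac ra\right)^{r/(1-r)}=1.\tag{3}$$

**Theorem 2.** *Consider the baseline problem.*

*(a) Let $a\ge1/5$ and $b=(1-a)\rho(a)/(1-\rho(a))$. For every $\delta$, the rule that stops at search value $y$ with probability*

$$p(y)=\frac{(1-\delta)b}{(1-\delta)b+1-y}$$

*earns at least $\rho(a)$ times the prophet's payoff, in every environment and after every history. Moreover, $R^*_{\rm all}(a,\delta)\to\rho(a)$ as $\delta\to1$.*

*(b) For all $a,\delta\in(0,1)$,*

$$\frac1{e(1+\ln(1/a))}\le R^*_{\rm all}(a,\delta)\le\frac{2+4/\delta}{\ln(1/a)} .$$

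The worst case in part (a) is a silence followed by the highest offer. The odds of stopping are inversely proportional to $1-y$. They rise slowly enough that intermediate offers are no more dangerous than silence. The condition $a\ge1/5$ ensures that they also rise fast enough to secure a good intermediate offer.

The table compares $\rho(a)$ with the i.i.d. ratio of SZ for a patient individual.

| Outside option $a$ | 1/5 | 1/4 | 1/3 | 1/2 |
|---|---|---|---|---|
| I.i.d. offers | 0.685 | 0.711 | 0.750 | 0.820 |
| Arbitrary dependence | 0.556 | 0.593 | 0.649 | 0.749 |

So independence is worth little when the outside option is good. As the outside option vanishes, the guarantee under arbitrary dependence vanishes too, whereas a bound on the number of states keeps it positive. We do not determine $R^*_{\rm all}$ exactly for a fixed $\delta$, or for $a<1/5$.

## Appendix

**Proof of Lemma 1.** For $z>1$ let

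$$M(z)=(zI-P)^{-1}=\sum_{t\ge0}z^{-t-1}P^t .$$

Let $g$ be the vector with entries $g_j=G_\beta(j,\emptyset)$.

*Step 1. Cutting the search into blocks.* Let $N$ be independent of the environment, with $\Pr[N\ge n]=\gamma^n$. Mark each round $1,2,\dots$ independently with probability $q=1-\beta/\gamma$. Cut $(x_1,\dots,x_N)$ immediately before each marked round.

The initial block, which may be empty, has length at least $n$ with probability $\beta^n$. With $h$ attached in front, its expected value is $G_\beta(i,h)$.

A later block starts in round $t+1$ with probability $\gamma^{t+1}q$. Given that it starts, it has length $n\ge1$ with probability $(1-\beta)\beta^{n-1}$, independently of the offers. So its expected value is $g_j/\beta$ if the state after round $t$ is $j$. By subadditivity, and since $q/\beta=1/\beta-1/\gamma$,

$$G_\gamma(i,h)\le G_\beta(i,h)+\Big(\frac1\beta-\frac1\gamma\Big)\big(M(1/\gamma)g\big)_i.\tag{4}$$

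*Step 2. Using monotonicity.* Deleting the first offer cannot raise $f$, so $g\ge\beta Pg$. Hence $w=(\beta^{-1}I-P)g$ is nonnegative. It satisfies

$$M(1/\beta)w=g,\qquad M(1/\gamma)w=g+\Big(\frac1\beta-\frac1\gamma\Big)M(1/\gamma)g.\tag{5}$$

*Step 3. Every entry of $\chi(z)M(z)$ is nondecreasing on $z>1$.* Let $T_l\ge0$ be the first time the state is $l$, and let $A_{il}=\mathrm E_i[z^{-T_l}]$. The strong Markov property gives

$$M_{il}=A_{il}M_{ll},\qquad M_{ij}\ge A_{il}M_{lj},$$

where the inequality counts only the visits to $j$ from time $T_l$ on. Therefore $M_{il}M_{lj}\le M_{ll}M_{ij}$. Summing over $l$ yields $M^2\le(\operatorname{tr}M)M$ entrywise. On $z>1$ we have $\chi>0$, $\chi'=\chi\operatorname{tr}M$ and $M'=-M^2$. Thus

$$(\chi M)'=\chi\big((\operatorname{tr}M)M-M^2\big)\ge0 .$$

*Step 4. Conclusion.* Let $\Delta=\chi(1/\beta)/\chi(1/\gamma)\ge1$. Step 3 and $w\ge0$ give $M(1/\gamma)w\le\Delta M(1/\beta)w=\Delta g$. By (4) and (5),

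$$G_\gamma(i,h)\le G_\beta(i,h)+(\Delta-1)g_i\le\Delta\,G_\beta(i,h),$$

because $g_i\le G_\beta(i,h)$ by monotonicity. Finally, $M_{ll}(z)\le1/(z-1)$, so $\chi'/\chi\le k/(z-1)$. Integrating from $1/\gamma$ to $1/\beta$ gives the bound on $\Delta$. ∎

**Proof of Proposition 1.** Let $h=h_t$ and condition on the current state $i$. Search values are nondecreasing, so for every $n$,

$$\delta^ny_{t+n}\le\sum_{j\ge n}(1-\delta)\delta^jy_{t+j}\le\sum_{j\ge0}(1-\delta)\delta^jy_{t+j}.$$

Hence the prophet earns at most $G_\delta(i,h)$. By (2), the constant rule earns

$$\sum_{n\ge0}p_s\beta_s^n\,\mathrm E[y_{t+n}]=sG_{\beta_s}(i,h).$$

Apply Lemma 1 and (2), and average over the current state. ∎

**Proof of Proposition 2.** Take distinct offers $z_1,z_2,\dots$ with values $v_j=f(z_j)>0$, and let $S_j=a+v_1+\dots+v_{j-1}$. A *ladder history of level $\ell$* is a history whose offers after $x_0$, with the zeros deleted, are exactly $z_1,\dots,z_\ell$.

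The *ladder process* continues such a history as follows. In each round it produces the next offer of the ladder with probability $1-\delta$, and $0$ otherwise. This process is an auxiliary device and need not belong to any $\mathcal E_k$. Let $J$ be the level at which $p$ stops, with $J=\infty$ if it never stops. Below, $\Pr$ refers to the ladder process.

*Step 1.* We show that for every ladder history $h$ of level $\ell$, every $k\ge1$ and every $\mu\in(0,\delta)$,

$$R_k^p\le\frac{\Pr[J=\ell+k\mid h]}{(1-\mu)^k}+\frac{2\mu}{1-\mu}+\frac{S_{\ell+k}}{\mu^kv_{\ell+k}}.\tag{6}$$

Define $\varepsilon\in(0,1)$ by $\varepsilon\delta/(1-\delta)=\mu/(1-\mu)$. Consider the following environment with $k$ states. In state $i$, with probability $1-\varepsilon$ the offer is $0$ and the state stays. With probability $\varepsilon$ the offer is $z_{\ell+i}$ and the state becomes $\min\{i+1,k\}$.

Run this environment from state 1 after $h$. Write $v=v_{\ell+k}$ and $S=S_{\ell+k}$. If $T_j$ is the number of rounds until the $j$th nonzero offer, then $\mathrm E[\delta^{T_j}]=\mu^j$. Stopping at the first appearance of $z_{\ell+k}$ earns at least $\mu^kv$.

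Suppose that $p$ stops after $\tau$ further rounds, of which $K$ bring nonzero offers. By (1), the search value is then at most

$$S+v(K-k+1)^+\le S+v\mathbf 1\{K=k\}+2v(K-k)^+ .$$

Since $\delta^\tau(K-k)^+\le\sum_{j>k}\delta^{T_j}$, the payoff of $p$ is at most

$$S+v\,\mathrm E\big[\delta^\tau\mathbf 1\{K=k\}\big]+\frac{2v\mu^{k+1}}{1-\mu}.$$

A continuation of length $n$ with exactly $k$ nonzero offers has discounted probability

$$\delta^n\varepsilon^k(1-\varepsilon)^{n-k}\le\Big(\frac{\mu}{1-\mu}\Big)^k(1-\delta)^k\delta^{n-k}.$$

Here $(1-\delta)^k\delta^{n-k}$ is the probability of the same continuation under the ladder process. Multiply by the probability that $p$ stops exactly at its end, and sum over all such continuations. This gives

$$\mathrm E\big[\delta^\tau\mathbf 1\{K=k\}\big]\le\Big(\frac\mu{1-\mu}\Big)^k\Pr[J=\ell+k\mid h].$$

Dividing the payoff bound by $\mu^kv$ yields the right-hand side of (6).

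It remains to give $h$ positive probability. Let the initial state be 1. If $\ell\ge1$, replace each zero offer in state 1, with probability $\eta\in(0,1)$, by a uniform draw from $z_1,\dots,z_\ell$. Now $h$ has positive probability. The state after $h$ is 1, since leaving state 1 produces $z_{\ell+1}$. The expert still earns at least $\mu^kv$. Search values grow at most linearly in time, so by dominated convergence the payoff of $p$ tends to its unperturbed value as $\eta\to0$. This proves (6).

*Step 2.* Since the problem is unbounded, we can choose the ladder so that $S_j/v_j\to0$. Letting $\ell\to\infty$ and then $\mu\to0$ in (6), we obtain for every $k$

$$\liminf_{\ell\to\infty}\ \inf_{h\text{ of level }\ell}\Pr[J=\ell+k\mid h]\ge R_k^p.\tag{7}$$

If $R_1^p=0$, then every $R_k^p$ is zero and there is nothing to prove. Otherwise there is $\ell_0$ such that $\Pr[J=\ell+1\mid h]>0$ for all ladder histories $h$ of any level $\ell\ge\ell_0$. Run the ladder process from a fixed history of level $\ell_0$, and put

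$$s_\ell=\Pr[J=\ell\mid J\ge\ell].$$

For $\ell>\ell_0$ these numbers are well defined and lie in $(0,1)$. Conditioning on $J\ge\ell$ averages over the histories at which level $\ell$ is first reached. So (7) implies

$$\liminf_{\ell\to\infty}\ s_{\ell+k}\prod_{j=0}^{k-1}(1-s_{\ell+j})\ge R_k^p.\tag{8}$$

Let $s$ be the limit of $\frac1N\sum_{\ell=\ell_0+1}^{\ell_0+N}s_\ell$ along a convergent subsequence. This choice does not depend on $k$.

Now fix $k$ and take the geometric mean of the terms in (8) over $\ell=\ell_0+1,\dots,\ell_0+N$. The terms are positive, so this mean has lower limit at least $R_k^p$. It is also a product of $k+1$ geometric means, each bounded by the corresponding arithmetic mean. Along the subsequence, one of these arithmetic means tends to $s$ and the other $k$ tend to $1-s$. Hence $R_k^p\le s(1-s)^k$. ∎

**Proof of Theorem 1.** Propositions 1 and 2 give the equivalence in (a). For the constant rule with $0<s<1$ we have $s_\ell=\sum_np_s\beta_s^n=s$, so (8) shows that its ratio is exactly $s(1-s)^k$. For $s\in\{0,1\}$ the ratio is zero by (7). Part (b) follows because $s(1-s)^k$ is maximized at $s=1/(k+1)$.

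In the baseline problem the lower bound is Proposition 1. For the limit, fix $N>2k$, $C>1$ and $\mu\in(0,\delta)$. When $a\le(1+C)^{-N}$, the ladder defined by $v_j=CS_j$ for $j\le N$ fits in $[0,1]$. Inequality (6) involves only the offers up to level $\ell+k$, so it remains valid. For any rule $p$, put

$$r=(1-\mu)^k\Big(R_k^p-\frac{2\mu}{1-\mu}-\frac1{C\mu^k}\Big).$$

Since $R_k^p\le R_j^p$ for $j\le k$, inequality (6) gives $\Pr[J=\ell+j\mid h]\ge r$ whenever $h$ has level $\ell$, $1\le j\le k$ and $\ell+j\le N$.

Suppose $r>0$ and start the ladder at level 0. Every level up to $N$ is reached with positive probability, and

$$s_{\ell+k}\prod_{j=0}^{k-1}(1-s_{\ell+j})\ge r\qquad(0\le\ell\le N-k).$$

Multiplying these inequalities and dropping factors that are at most one, we get

$$r^{N-k+1}\le\prod_{\ell=k}^{N-k}s_\ell(1-s_\ell)^k\le(R_k^*)^{N-2k+1}.$$

The resulting upper bound on $r$ is uniform in $p$, and it is trivial if $r\le0$. Let $a\to0$, then $N,C\to\infty$, and finally $\mu\to0$. ∎

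*Regime switching.* Let $f$ be the maximum on $X=[0,\infty)$. The lower bound stated in Section 4.1 is Proposition 1.

For the upper bound, change the ladder so that the latest $z_\ell$ is repeated in place of the zeros, with $z_0=0$. In Step 1 use $k+1$ regimes $0,\dots,k$. Regime $i$ offers $z_{\ell+i}$. The regime starts at 0 and moves up with probability $\varepsilon$ in each round until it reaches $k$. To make $h$ possible, perturb the offer distribution of regime 0.

The expert earns at least $\mu^kv$. The search value is at most $S$ before regime $k$ is reached, and at most $S+v$ afterwards. Each continuation that reaches regime $k$ has probability at most $\varepsilon^k$. So (6) holds for the ratio against $k+1$ regimes, and Step 2 bounds that ratio by $R_k^*$. ∎

**Proof of Proposition 3.** (a) Draw $s$ uniformly from $[0,1]$ and follow $p_s$. The resulting stopping time is independent of the offers, and its hazard rates define a search rule. By Proposition 1, its ratio at the outset is at least

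$$\int_0^1s(1-s)^k\,ds=\frac1{(k+1)(k+2)}.$$

(b) At the initial history, the proof of (6) bounds $R_{k,0}^p$. For any ladder, some $j\in\{1,\dots,k\}$ has $\Pr[J=j]\le1/k$. Apply (6) with that $j$ to a ladder that satisfies $v_i\ge CS_i$ for all $i$. Letting $C\to\infty$ and then $\mu\to0$ gives $R_{k,0}^p\le1/k$.

For the converse, fix $\eta\in(0,1)$ and let

$$N=\left\lceil\frac{k+1}{(1-\eta)(1-\delta)}\right\rceil .$$

Stop in a round drawn uniformly from $\{0,\dots,N-1\}$. Define $\gamma\in(\delta,1)$ by $1/\gamma-1=(1-\eta)(1/\delta-1)$. Then $\delta/\gamma=1-\eta(1-\delta)$ and $(1-\delta)/(1-\gamma)\le1/(1-\eta)$. For each initial state, Lemma 1 gives $G_\gamma\le(1-\eta)^{-k}G_\delta$. Therefore

$$\sum_{n\ge N}(1-\delta)\delta^n\mathrm E[y_n]\le\frac{1-\delta}{1-\gamma}\Big(\frac\delta\gamma\Big)^NG_\gamma\le\xi^{k+1}G_\delta,\qquad \xi=\frac{e^{-\eta/(1-\eta)}}{1-\eta}<1 .$$

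So the rule earns

$$\frac1N\sum_{n<N}\delta^n\mathrm E[y_n]\ge\frac{1-\xi^{k+1}}{(1-\delta)N}\,G_\delta .$$

Hence $\liminf_k k\sup_pR_{k,0}^p\ge1-\eta$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 2(a).**

*Step 1. The root of (3).* Let $\Phi(r)$ be the left-hand side of (3). The logarithm of its second term has derivative $1/r+\ln(r/a)/(1-r)^2>0$ on $[a,1)$. Also $\Phi(a)=a$ and $\Phi(r)\to\infty$ as $r\to1$. So $\Phi$ is increasing and $\rho(a)$ is well defined.

We claim that $b\ge1$ when $a\ge1/5$. This is equivalent to $\rho(a)\ge1/(2-a)$, that is, to $\Phi(1/(2-a))\le1$. With $u=1-a$, the last inequality reads

$$-\frac{\ln(1-u^2)}u\le\ln\big(2(1+u)\big).$$

The left side equals $u+u^3/2+\cdots$ and is convex. The right side is concave. The inequality holds as $u\to0$. At $u=4/5$ it is equivalent to $(5/3)^5\le(18/5)^2$, that is, $78125\le78732$. Hence it holds on $(0,4/5]$.

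*Step 2. Two comparison functions.* Let $r=\rho(a)$ and $\kappa=r/(1-r)$, so that $b=\kappa(1-a)$. Equation (3) says that $(1-ra)(a/r)^\kappa=r(1-r)$. Define

$$L(y)=\frac{by}{b+1-y},\qquad W(c)=\begin{cases}rc,&0\le c\le a/r,\\ ra+(1-ra)c^{1+\kappa},&a/r\le c\le1.\end{cases}$$

The two pieces of $W$ have the same value and the same slope at $a/r$. So $W$ is convex and increasing, with $rc\le W(c)\le1$. The function $L$ is increasing, with $L(a)=ra$, $L(1)=1$ and $L(y)\ge ry$ on $[a,1]$.

We claim that $L\ge W$ on $[a,1]$. This is clear up to $a/r$. On $[a/r,1]$ we need

$$\varphi(y):=\frac{L(y)-ra}{y^{1+\kappa}}\ge1-ra,$$

and this holds at both endpoints. The difference $L(y)-L(a)$ is a positive multiple of $(y-a)/(b+1-y)$, and $b+1-a=(1+\kappa)(1-a)$. Logarithmic differentiation then shows that $\varphi'(y)$ has the sign of

$$(1-a)y-(y-a)(b+1-y).$$

This convex quadratic is positive at $y=a$ and equals $(1-a)(1-b)\le0$ at $y=1$. So $\varphi$ is unimodal, and its minimum on $[a/r,1]$ is at an endpoint. The claim follows.

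*Step 3. The guarantee.* Fix any sequence of offers. Let $u_t\in[0,1]$ be the rule's payoff from round $t$ on, so that

$$u_t=p(y_t)y_t+(1-p(y_t))\delta u_{t+1}.$$

The function $L$ is increasing and satisfies $L(y)=p(y)y+(1-p(y))\delta L(y)$. Hence

$$u_t-L(y_t)\ge(1-p(y_t))\,\delta\,\big(u_{t+1}-L(y_{t+1})\big).$$

Iterating gives $u_t\ge L(y_t)\ge W(y_t)$.

Next we show that, for every $c\in[0,1]$,

$$u_{t+1}\ge W(c)\quad\text{implies}\quad u_t\ge W(\delta c).\tag{9}$$

If $y_t=1$, then $u_t=1$. If $\delta c\le a/r$, then both $y_t$ and $\delta u_{t+1}$ are at least $r\delta c=W(\delta c)$. In the remaining case write $w=W(\delta c)$. It suffices to show that

$$\delta W(c)\ge w+(1-\delta)\,b\,\frac{w-y_t}{1-y_t}.$$

Since $w\le1$, the right side is largest at $y_t=a$, where it equals $w+(1-\delta)\kappa(w-a)$. After substituting the formula for $W$, the terms that do not involve $c$ cancel. What remains is

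$$\delta^{-\kappa}\ge1+\kappa(1-\delta),\tag{10}$$

which holds for every $\kappa>0$ because $-\ln\delta\ge1-\delta$. This proves (9).

Starting from $u_{t+n}\ge W(y_{t+n})$ and applying (9) $n$ times, we get

$$u_t\ge W(\delta^ny_{t+n})\ge r\delta^ny_{t+n}\quad\text{for all }t\text{ and }n .$$

This holds for every sequence of offers, and hence in expectation in every environment.

*Step 4. No higher ratio for a patient individual.* Now let $r\in(\rho(a),1)$ and $\kappa=r/(1-r)$. Define $c\in(0,1)$ by $c^\kappa=r(1-r)/(1-ra)$. Since $\Phi(r)>1$, we have $rc>a$, and so

$$ra+(1-ra)c^{1+\kappa}=ra+r(1-r)c<rc .$$

Choose integers $n=n(\delta)$ with $\delta^n\to c$ as $\delta\to1$. Because $\beta_r=\delta/(1+\kappa(1-\delta))$, we have $\beta_r^n\to c^{1+\kappa}$. Thus, for all $\delta$ close to 1,

$$r\delta^n>a\qquad\text{and}\qquad ra+(1-ra)\beta_r^n<r\delta^n.\tag{11}$$

Fix such a $\delta$ and suppose that some rule guarantees $r$. Let $q_t$ be its stopping probability after $t$ zeros. Let $\sigma_ta$ be its payoff from then on if only zeros follow. Then

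$$\sigma_t\ge r,\qquad 1-\sigma_t=(1-q_t)(1-\delta\sigma_{t+1}).$$

Put

$$D_t=\delta^n\prod_{j=0}^{n-1}(1-q_{t+j})=\prod_{j=0}^{n-1}\frac{\delta(1-\sigma_{t+j})}{1-\delta\sigma_{t+j+1}} .$$

Consider the sequence whose only nonzero offer is 1, in round $t+n$. From round $t$, the expert earns at least $\delta^n$ and the rule earns at most $a(\sigma_t-D_t\sigma_{t+n})+D_t$. Hence

$$D_t(1-a\sigma_{t+n})\ge r\delta^n-a\sigma_t\ge r\delta^n-a>0.\tag{12}$$

As $1-\sigma_t\ge(1-\delta)D_t$, all $\sigma_t$ lie in a compact interval $[r,\bar\sigma]$ with $\bar\sigma<1$.

Take logarithms in the first inequality of (12) and average over $t=0,\dots,N-1$. All logarithms are bounded, so shifting indices changes the average by $O(1/N)$. We obtain $\frac1N\sum_t\Psi(\sigma_t)\ge-O(1/N)$, where

$$\Psi(s)=n\ln\beta_s+\ln(1-as)-\ln(r\delta^n-as).$$

By continuity, $\Psi(s)\ge0$ for some $s\in[r,\bar\sigma]$. Writing $\omega_s(j)=sa+(1-sa)\beta_s^j$, this says that $\omega_s(n)\ge r\delta^n>a$.

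The numbers $\omega_s(j)$ satisfy $\omega_s(0)=1$ and

$$\omega_s(j+1)=p_sa+(1-p_s)\delta\omega_s(j).$$

Working backward from $\omega_s(n)>a$ gives $\delta\omega_s(j)>a$ for all $j<n$. Since $p_r\le p_s$, forward induction gives $\omega_r(j)\ge\omega_s(j)$ for all $j\le n$. So $\omega_r(n)\ge r\delta^n$, which contradicts (11). ∎

**Proof of Theorem 2(b).** For the lower bound, let $\kappa=1/\ln(1/a)$ and use the constant rule with $s=\kappa/(1+\kappa)$. On any sequence of offers, its payoff from round $t$ is at least $s\beta_s^ny_{t+n}$ for every $n$. By (10), $\beta_s\ge\delta^{1+\kappa}$. If $\delta^n\ge a$, then $\beta_s^n\ge\delta^na^\kappa=\delta^n/e$. If $\delta^n<a$, the payoff is at least $sa\ge s\delta^ny_{t+n}$. So the rule guarantees $s/e$, which is the stated bound.

For the upper bound, suppose that a rule guarantees $r>0$. We build a sequence of offers in stages. Stage $j$ begins in round $t_j$ with an offer $z_j$, followed by zeros, where $t_0=0$ and $z_0=a$. Let $B_j=\delta^{t_j}z_j$. We maintain the property that stopping before round $t_j$ contributes at most $rB_j/2$ to the rule's expected payoff at the outset.

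Suppose that the zeros of stage $j$ go on forever. Let $\pi(n)$ be the unconditional probability of stopping in rounds $t_j,\dots,t_j+n$. The expert earns at least $B_j$, so

$$\sum_{n\ge0}(1-\delta)\delta^n\pi(n)\ge r/2 .$$

On the other hand, $\sum_n(1-\delta)\delta^n(1+(1-\delta)n)=1+\delta<2$. Hence there is an $n$ for which

$$m_j:=4\pi(n)/r\ge1+(1-\delta)n .$$

Set $t_{j+1}=t_j+n+1$, and define $z_{j+1}$ by $B_{j+1}=(1+m_j/2)B_j$. The property is preserved, because $rB_j/2+\pi(n)B_j=rB_{j+1}/2$. Moreover,

$$\ln\frac32\le\ln\frac{z_{j+1}}{z_j}\le\frac{m_j}2+(n+1)\frac{1-\delta}\delta\le\Big(\frac12+\frac1\delta\Big)m_j .$$

End the construction at the first $j$ with $z_{j+1}>1$. Stopping events in different stages are disjoint, so $\sum_jm_j\le4/r$. Therefore $\ln(1/a)\le(2+4/\delta)/r$. ∎
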